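# Batches Without the Margin: Inductive Bias of Mini-Batch Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly independent data, natural gradient flow under logistic loss fits every labelling and finds the least squares interpolant. We ask whether this survives when the gradient and the Fisher matrix are computed on the same mini-batch. It does not. In the small-step limit the dynamics form a Lotka–Volterra system. With determinantal batches, this system computes ridge regression constrained to nonnegative margins. With uniform batches of size $b$, it can blow up in finite time unless $b\in\{1,N-1,N\}$. For $N$ Gaussian datapoints in dimension $D\gg N$, the ability to fit the data has a sharp threshold at $D=2(1-b/N)^2N\log N$. Below the threshold, with small batches, the training loss almost surely grows like a tower of exponentials at every constant learning rate, even though the limiting flow has bounded loss.

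## 1 Introduction

On separable data, a learning algorithm chooses among many perfect classifiers. Euclidean gradient descent chooses the large margin classifier (Soudry et al., 2018), and so does its mini-batch version with a small constant learning rate (Nacson et al., 2019). Under squared loss, natural gradient descent (NGD) is similarly indifferent to batching. Its mini-batch version is the block Kaczmarz method, which finds the same interpolant at every batch size (Gower & Richtárik, 2015). These results suggest a general rule:

> *With small enough steps, mini-batches do not change what a linear model learns.*

Kerekes, Mészáros & Huszár (2021) studied full-batch natural gradient flow (NGF) under logistic loss. They showed that when $N<D$, all margins grow at the same linear rate, so the Moore–Penrose flow converges in direction to ordinary least squares (OLS). Their calculation reveals an unusual feature:

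> *The natural gradient keeps pushing on a datapoint however well it is classified.*

With a full batch, these pushes do not interfere with each other. With a mini-batch, they also move the points outside the batch, and this interference never fades. It is therefore unclear whether the algorithm fits the data at all.

Our contributions are as follows:

- We identify the inductive bias of mini-batch NGF. With determinantal sampling, the batch size acts as a ridge penalty (Theorem 1 and its corollary).
- We find exactly which uniform batch sizes make the flow exist for all time on every dataset (Theorem 2).
- We show that NGD can fit the data only by converging in direction to bagged OLS, and give a condition under which it explodes at every learning rate (Theorems 3 and 4).
- We locate the transition for Gaussian data, including its constant (Theorem 5).

Complete proofs are in the appendix.

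## 2 Background

### 2.1 Separable classification with linear models

Throughout, $x_1,\dots,x_N\in\mathbb R^D$ are linearly independent and $y_n\in\{\pm1\}$. Let $X$ have rows $x_n$, let $Z$ have rows $z_n=y_nx_n$, and put $K=ZZ^\top\succ0$. The margins, their exponentials and the loss are
$$m=Z\beta,\qquad u_n=e^{-m_n},\qquad \mathcal L=\sum_n\log(1+u_n).$$
A trajectory *fits the data* if $\mathcal L\to0$.

### 2.2 Mini-batch natural gradients

At each step we draw a batch $B\subseteq\{1,\dots,N\}$ independently from a fixed distribution. Unless stated otherwise, $B$ is uniform among sets of size $b$, and $\rho=b/N$. Using the loss and Fisher matrix of this batch, we update
$$\beta(k+1)=\beta(k)-\eta F_B^+\nabla\mathcal L_B .$$

Let $M^B$ be $(K_{BB})^{-1}$ padded with zeros to size $N\times N$, and let $\Pi^B=KM^B$. By Lemma 1, the update is
$$\beta\leftarrow\beta+\eta Z^\top M^B(\mathbf 1+u),\qquad m\leftarrow m+\eta\,\Pi^B(\mathbf 1+u).\tag{1}$$
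Write $M=\mathbb E M^B$ and $A=KM$. Averaging (1) gives *mini-batch NGF*:
$$\dot\beta=Z^\top M(\mathbf 1+u),\qquad \dot m=A(\mathbf 1+u).\tag{2}$$
The *bagged OLS* classifier and its margins are
$$\bar\beta=\mathbb E[X_B^+y_B]=Z^\top M\mathbf 1,\qquad v=Z\bar\beta=A\mathbf 1 .$$

### 2.3 Lotka–Volterra systems

In terms of $u$, equation (2) is the Lotka–Volterra system $\dot u=-u\odot(v+Au)$. The matrix $A$ is *diagonally stable* if $WA+A^\top W\succ0$ for some positive diagonal matrix $W=\operatorname{diag}(w)$.

A linear complementarity problem has a unique solution when the symmetric part of its matrix is positive definite (Cottle et al., 1992). Applied to $WA$, this gives a unique $\mu$ with
$$\mu\ge0,\qquad r:=v+A\mu\ge0,\qquad \mu_nr_n=0\ \text{ for all }n.\tag{3}$$
We call $S=\{n:\mu_n>0\}$ the set of *pinned* points. It is empty exactly when $v\ge0$.

## 3 Mini-batch natural gradient flow under logistic loss

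The classical stability argument for Lotka–Volterra systems (Goh, 1977; Takeuchi & Adachi, 1980) identifies the limiting classifier.

**Theorem 1.** *For any batch distribution with diagonally stable $A$, and from any initialization, the flow (2) exists for all $t\ge0$ and*
$$u(t)\to\mu,\qquad \beta(t)/t\to Z^\top M(\mathbf 1+\mu).$$

*Proof sketch.* The function $\sum_nw_n(u_n+\mu_nm_n)$ decreases at rate at least $c\|u-\mu\|^2$. See Appendix B.1.

*Remark.* A full batch has $A=I$ and $\mu=0$, which recovers Theorem 3 of Kerekes et al. If any point is pinned, the limit direction has zero margin and the loss tends to $\sum_n\log(1+\mu_n)>0$. Points with $\mu_n>1$ end up misclassified.

**Corollary.** *Fix $\lambda>0$ and draw batches of any size with probability proportional to $\det(K_{BB}/\lambda)$. Then*
$$\frac{\beta(t)}t\to\arg\min_\beta\big\{\|X\beta-y\|^2+\lambda\|\beta\|^2\ :\ y_nx_n^\top\beta\ge0\ \text{ for all }n\big\}.$$
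*The expected batch size is $\operatorname{tr}K(K+\lambda I)^{-1}$, the degrees of freedom of ridge regression.*

Uniform sampling is less well behaved.

**Theorem 2.** *For $b\in\{1,N-1,N\}$, the matrix $A$ is diagonally stable on every dataset. For every $2\le b\le N-2$, there is a dataset on which the loss under (2) becomes unbounded in finite time from every initialization.*

*Proof sketch.* In the three exceptional cases, $WA$ is symmetric positive definite for an explicit $W$. Otherwise, two nearly collinear pairs of points can push each other's margins down. See Appendices B.2 and C.

## 4 Mini-batch natural gradient descent with a constant learning rate

We now turn to the random iteration (1).

**Theorem 3.** *Fix any initialization.*

*(a) Almost surely, if NGD fits the data, then $\beta(k)/k\to\eta\bar\beta$. Hence, if some $v_i<0$, NGD fits the data with probability zero for every $\eta>0$.*

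*(b) If $A$ is diagonally stable and $v>0$, the probability that NGD fits the data tends to one as $\eta\to0$.*

The proof is in Appendix B.3.

When points are pinned, one might expect NGD to fluctuate around the solution of Theorem 1. The next theorem shows that something very different can happen. Let
$$K_{ij|T}=K_{ij}-K_{iT}K_{TT}^{-1}K_{Tj}.$$
Call $i\neq j$ *opponents* if $K_{ij|T}<0$ for every set $T$ of $b-1$ other points. For $b=1$, this just means $z_i^\top z_j<0$.

Call the data *generic* if, for every batch $B$ and every $j\in B$, the numbers $\Pi^B_{ij}$ with $i\notin B$ are nonzero and distinct.

Finally, put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(n+1)=e^{\operatorname{tow}(n)}$. Let $\log^*x$ be the largest $n$ with $\operatorname{tow}(n)\le x$, or zero if there is none.

**Theorem 4.** *Suppose that $A$ is diagonally stable, the data are generic, and every point has at least $b$ pinned opponents. Then, for every $\eta>0$ and every initialization, almost surely*
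$$\liminf_{k\to\infty}\frac{\log^*\mathcal L(\beta(k))}{k}\ \ge\ \frac bN.\tag{4}$$

Informally, the loss is exponentiated at least once per epoch. On the same data, the flow has bounded loss by Theorem 1.

*Proof sketch.* Sampling a point with margin $-H$ produces a step of order $e^H$. This throws one of its opponents to a margin of order $-e^H$, and the process repeats. The difficulty is that the opponents might have margins large enough to absorb the first such step. A scaling argument shows that, almost surely, all pinned margins eventually become comparable to the largest available step at the same time. From there, the chain reaction starts with probability bounded below. See Lemmas 2 and 3 and Appendix B.4.

### 4.1 Gaussian data

Let the pairs $(x_n,y_n)$ be i.i.d. with $x_n\sim\mathcal N(0,I_D)$. Assume the conditional law of $y_n$ depends on $x_n$ only through one linear projection. This includes random labels, noisy linear teachers and the sparse teacher used by Kerekes et al. Define
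$$D^*=2\left(1-\frac bN\right)^2N\log N .$$

**Theorem 5.** *Fix $0<\epsilon<1$. Let $N\to\infty$ with $D/N\to\infty$ and $1\le b<N$. With probability tending to one over the data, the following hold for every initialization.*

*(a) If $D\ge(1+\epsilon)D^*$, the probability that NGD fits the data tends to one as $\eta\to0$.*

*(b) If $D\le(1-\epsilon)D^*$, that probability is zero for every $\eta>0$. The loss of the flow converges to a finite positive limit.*

*(c) If $D\le(1-\epsilon)D^*$ and $b\le N^{\epsilon/10}$, then (4) holds almost surely for every $\eta>0$.*

*Proof sketch.* We show that $v_i/\rho\approx1+(1-\rho)\sqrt{N/D}\,g_i$, with independent standard normal $g_i$. The minimum changes sign at $D^*$. Below $D^*$, polynomially many $v_i$ are negative, and we deduce that every point has many pinned opponents. See Appendix B.5.

*Remark.* Kerekes et al. observe that NGF interpolates the labels as soon as $D>N$, whereas the large margin classifier needs $D$ of order $N\log N$. For Gaussian features and fixed labels, the latter threshold is $2N\log N$ (Ardeshir et al., 2021). Small batches bring the same threshold back to NGD, where it decides whether training works at all.

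## 5 Summary and Discussion

The interpolation property of natural gradients depends on using the whole dataset at every step. With mini-batches, OLS is replaced by bagged OLS, which need not separate the data. When it does not, a stable flow pins some points near the decision boundary. At a constant learning rate, those points can destabilize the algorithm.

### 5.1 Other related work

**Subsampled natural gradients:** The closest analyses we know are those of Cai et al. (2019) and Goldshlager et al. (2025), which prove convergence for quadratic losses. The latter uses the connection to Kaczmarz methods. We are not aware of an earlier description of the inductive bias, or of a threshold for fitting, under logistic loss.

**Subsampling as regularization:** The identity $M=(K+\lambda I)^{-1}$ for determinantal sampling appears in Mutný et al. (2020). LeJeune et al. (2020) relate OLS ensembles to ridge regression. In our corollary, the additional margin constraints come from the logistic dynamics.

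**Stability of random systems:** Bizeul & Najim (2021) find a $\sqrt{2\log N}$ feasibility threshold for Lotka–Volterra systems with independent Gaussian interactions. Lemma 2 uses the fluid limit method of queueing theory (Dai, 1995). Rare overshoots are known to make discretized Langevin diffusions transient (Roberts & Tweedie, 1996). Here an overshoot can be absorbed by large margins, so almost sure explosion needs a separate recurrence argument.

### 5.2 Q&A

*Q: What happened to invariance under transformations of the data?* Mini-batching removes it. An invertible transformation makes any of our datasets orthonormal. Then $A=\rho I$, no margin ever decreases, and NGD fits the data almost surely.

*Q: Would damping help?* Replacing $F_B^+$ by $(F_B+\lambda I)^{-1}$ bounds the steps, which rules out (4). Our theorems concern the undamped update in the direct parametrization.

*Q: What is left open?* Theorem 5 does not treat $D=O(N)$. For batches larger than those in part (c), we prove failure to fit, but not explosion.

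## A Useful lemmas

**Lemma 1.** *The update is (1). Row $i$ of $\Pi^B$ lists the coefficients of the orthogonal projection of $z_i$ onto the span of $\{z_j:j\in B\}$. In particular:*

1. *If $i\in B$, then $\Pi^B_{ij}=\delta_{ij}$.*
2. *If $i\notin B$, $j\in B$ and $T=B\setminus\{j\}$, then $\Pi^B_{ij}=K_{ij|T}/K_{jj|T}$.*
3. *After a step, every member of its batch has margin at least $m_*:=\min(0,\log\eta)$.*

*Proof.* With $\phi$ the logistic sigmoid,
$$F_B=Z_B^\top\operatorname{diag}[\phi(m_B)\odot\phi(-m_B)]Z_B,\qquad \nabla\mathcal L_B=-Z_B^\top\phi(-m_B).$$
Since $Z_B$ has full row rank and $1/\phi(m_n)=1+u_n$, we get $-F_B^+\nabla\mathcal L_B=Z_B^\top K_{BB}^{-1}(\mathbf 1+u_B)$. This is (1).

The row $K_{iB}K_{BB}^{-1}$ solves the normal equations of the projection, which gives item 1. Projecting away the span of the points in $T$ gives item 2. Item 3 follows from $s+\eta e^{-s}\ge1+\log\eta$. ∎

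In the next two lemmas we assume the hypotheses of Theorem 4, so that $S\ne\emptyset$. Constants may depend on the data, $b$ and $\eta$, but not on the starting point. Define
$$\mathcal R_R=\Big\{m:\ \max_{i\in S}m_i\le R(1+\|u\|_\infty)\Big\}.$$

**Lemma 2.** *There is an $R$ such that the chain (1) almost surely visits $\mathcal R_R$ from every starting point.*

*Proof.* Here the constants $c,C$ do not depend on $R$. Put $\Phi(m)=\mu^\top Wm$. Outside $\mathcal R_R$, every margin satisfies $m_l\ge-u_l\ge-R^{-1}\max_{i\in S}m_i$. For large $R$, it follows that
$$\Phi(m)\ge c\max_{i\in S}m_i\ge cR(1+\|u\|_\infty)\qquad\text{outside }\mathcal R_R.\tag{5}$$

**Stages.** Start outside $\mathcal R_R$, write $\Phi_0=\Phi(m(0))$, and define
$$t_k=\frac{\eta k}{\Phi_0},\qquad \ell_k=\frac\eta{\Phi_0}\sum_{k'<k}u(k'),\qquad s_k=t_k+\|\ell_k\|_1.$$
A *stage* ends at the first time $\sigma$ at which the chain is in $\mathcal R_R$, or $\Phi\notin(\Phi_0/2,2\Phi_0)$, or $s_k\ge1/c_0$. The constant $c_0>0$ is specified below and depends only on $A,W,\mu$. The stage *succeeds* if it ends in $\mathcal R_R$ or with $\Phi\le\Phi_0/2$. Every stage is finite because $s_k\ge t_k$.

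By (5), the increments of $s_k$ and of $m(k)/\Phi_0$ during a stage are at most $C/R$. In particular, $\Phi(m(\sigma))\le4\Phi_0$ for large $R$. Moreover,
$$m(k)/\Phi_0=m(0)/\Phi_0+vt_k+A\ell_k+\omega_k,$$
where $\omega$ is a martingale with increments bounded by $C(s_{k+1}-s_k)$. Thus $\mathbb E\|\omega_\sigma\|^2\le C/R$. For large $R$, Doob's inequality gives
$$\max_{k\le\sigma}\|\omega_k\|\le R^{-1/4}\tag{6}$$
with probability at least $3/4$. We claim that, for large $R$, every stage satisfying (6) succeeds.

**Passing to a limit.** Otherwise, take a sequence of failing stages satisfying (6), with $R\to\infty$. By (5), $\Phi_0\to\infty$. Interpolate $t$ and $\ell$ linearly as functions of $s$. These functions are nondecreasing and 1-Lipschitz.

Along a subsequence, $s_\sigma\to s_*$, the functions converge uniformly, and $m(0)/\Phi_0$ converges to some $q(0)\in[0,\infty]^N$. By (5), $q(0)$ is finite on $S$. On $[0,s_*]$, the limit satisfies
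$$q=q(0)+vt+A\ell\ge0,\qquad t'+\|\ell'\|_1=1\ \text{ a.e.},\qquad \Phi(q(0))=1,\qquad \Phi(q)\ge\tfrac12,$$
where $\Phi$ involves only the coordinates in $S$. Failure implies that $\Phi(q(s_*))\ge2$ or $s_*=1/c_0$.

Near any $s$ with $q_i(s)>0$, the values of $u_i$ tend uniformly to zero, so $\ell_i$ is locally constant. Writing $q'=vt'+A\ell'$, we also have $q_i'=0$ almost everywhere on $\{q_i=0\}$. Hence $\ell_i'q_i'=0$ almost everywhere, for every $i$.

Put $d=\ell'-\mu t'$, so that $q'=rt'+Ad$. Using (3) and diagonal stability,
$$-t'\,\Phi(q)'=d^\top Wq'=t'\,\ell'^\top Wr+d^\top WAd\ge c\|d\|^2.\tag{7}$$
Since $\Phi(q)>0$, some $i\in S$ has $q_i>0$. For this index $\ell_i'=0$, so $\|d\|\ge t'\min_{i\in S}\mu_i$. Consequently,
$$1=t'+\|\ell'\|_1\le(1+\|\mu\|_1)t'+\|d\|_1\le C\|d\|.$$
As $0\le t'\le1$, (7) now gives $\Phi(q)'\le-c_0$ almost everywhere, for a constant $c_0>0$ depending only on $A,W,\mu$. Thus $\frac12\le\Phi(q(s_*))\le1-c_0s_*$. This excludes both kinds of failure and proves the claim.

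**Conclusion.** Run stages consecutively. On the event that the chain never visits $\mathcal R_R$, the martingale strong law shows that successes have lower density at least $3/4$. A success lowers $\log_2\Phi$ by at least $1$, and a failure raises it by at most $2$. Hence $\Phi\to0$ along the ends of the stages, contradicting (5). ∎

**Lemma 3.** *For every $R>0$ there is $p>0$ such that (4) has probability at least $p$ from every starting point in $\mathcal R_R$.*

*Proof.* Let $\Gamma=\max_B\|\Pi^B\|_{\infty\to\infty}\ge1$. By genericity, choose $a\in(0,1]$ such that, for every $B$ and $j\in B$, the numbers $\Pi^B_{ij}$ with $i\notin B$ are at distance at least $a$ from zero and from each other. Put
$$\kappa=\frac{a}{4(1+\Gamma)},\qquad p_0=\binom Nb^{-1}.$$

A step from state $m$ with batch $B$ is a *kick of size $H$* if:

- $\eta(1+u_j)=H$ for one $j\in B$, and $\eta(1+u_l)\le\kappa H$ for the other $l\in B$;
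- $m_l\ge-\kappa H$ for all $l$, and $m_i\le\kappa H$ for all $i\in S$.

The kick is *resonant* if some $m_l$ lies in $(\kappa H,\Gamma H)$. Below, $H$ always exceeds a sufficiently large constant.

A kick moves each margin by at most $\Gamma H$. The new state $m'$ satisfies
$$|m'_l-H\Pi^B_{lj}|\le aH/4\qquad\text{whenever }m_l\le\kappa H.\tag{8}$$
At least one pinned opponent of $j$ lies outside $B$. Therefore, by Lemma 1,
$$-2\Gamma H\le\min_lm'_l\le-\tfrac34aH,\qquad \max_{i\in S}m'_i\le2\Gamma H.\tag{9}$$

Suppose a step with batch $B$ leaves the smallest margin below $m_*$. Its *follow-up* is a batch consisting of a point of smallest margin and $b-1$ members of $B$. The follow-up is drawn next with probability $p_0$.

**The first kick.** Start in $\mathcal R_R$. Let $j$ have the smallest margin, and put $U=u_j$. If $U\le1$, then $m_j\le2R$. Hence in all cases $U\ge e^{-2R}$ and $\max_Sm_i\le R'U$, where $R'=R(1+e^{2R})$.

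Draw a fixed batch $B$ of $b$ opponents of $j$ on $n_0$ consecutive steps. Let $\Delta\ge n_0\eta$ be the sum of $\eta(1+u_l)$ over these steps and over $l\in B$. By Lemma 1, $m_j$ falls by at least $a\Delta$, while no margin moves by more than $\Gamma\Delta$. In the resulting state,
$$U':=\|u\|_\infty\ge Ue^{a\Delta},\qquad \max_Sm_i\le R'U+\Gamma\Delta,\qquad \min_lm_l=-\log U',$$
and the members of $B$ have margins at least $m_*$.

For large $n_0$, chosen independently of the starting point, the follow-up is therefore a kick of size $\eta(1+U')$, as large as we wish. This sequence of batches has probability $p_0^{n_0+1}$.

**From one kick to the next.** We show that a kick of size $H$ can be followed by one of size $H'\ge\eta e^{aH/2}$.

After a resonant kick, draw the follow-up. By (9) and Lemma 1(3), it is such a kick.

After a non-resonant kick, call a point *deep* if its margin is at most $-3aH/4$. Deep points exist by (9), and their margins differ pairwise by at least $aH/2$ by (8). Every other margin is at least $m_*$. Indeed, any other point belongs to $B$, or had margin at least $\Gamma H$, or has a positive coefficient in (8).

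Until a deep point is sampled, the sup-norm displacement $d_k$ after $k$ further steps obeys
$$d_{k+1}\le d_k+\Gamma\eta\,(1+e^{d_k-m_*}).$$
Thus $d_k\le\operatorname{tow}(2k+C)$, which is at most $\log H$ for $k\le k_H:=\lfloor\frac13\log^*H\rfloor$.

With probability at least $1-(1-\rho)^{k_H}$, a deep point is sampled within $k_H$ steps. At the first such step, the lowest margin in the batch is at most $-aH/2$ and lies at least $aH/4$ below the other margins in the batch. All margins are at least $-3\Gamma H$, and the pinned margins are at most $3\Gamma H$. This step is therefore the required kick.

**Continuing forever.** The successive sizes satisfy $aH_{n+1}/4\ge\exp(aH_n/4)$. Taking the first kick large enough, we have $aH_n/4\ge\operatorname{tow}(n+3)$. The failure probability after a non-resonant $n$-th kick is thus at most $f_n=(1-\rho)^{1+\lfloor n/3\rfloor}$, which is summable.

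If $m_l<\Gamma H$ just before one kick, then $m_l\le3\Gamma H\le\kappa H'$ just before the next, and likewise before all later kicks. Each point therefore causes at most one resonance, so at most $N$ kicks are resonant.

Backward induction over any finite number of kicks now shows that the sequence continues forever with probability at least
$$p=p_0^{\,n_0+1+N}\prod_{n\ge1}(1-f_n)>0.$$

Between the $n$-th kick and the next, $\mathcal L\ge aH_n/2\ge\operatorname{tow}(n)$. Conditionally on the past, the time until the next kick or a failure is dominated by the waiting time for one specified point, which is geometric with mean $1/\rho$. By the martingale strong law, the $n$-th kick of an infinite sequence occurs by time $(1+o(1))n/\rho$. This gives (4). ∎

## B Proof of theorems

### B.1 Proof of Theorem 1 and the corollary

Let $V=\sum_nw_n(u_n-\mu_n\log u_n)$. Since $\dot m=r+A(u-\mu)$, (3) gives
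$$\dot V=(\mu-u)^\top W\dot m=-u^\top Wr-(u-\mu)^\top WA(u-\mu)\le-c\|u-\mu\|^2.$$
Each summand of $V$ is bounded below and diverges as $u_n\to\infty$. Hence $u$, $\dot m$ and $\dot u$ are bounded, and the flow exists for all time. The function $\|u-\mu\|^2$ is integrable and uniformly continuous, so it tends to zero. Integrating (2) gives the limit of $\beta(t)/t$.

For the corollary, differentiate the identity $\sum_B\det(K_{BB}/\lambda)=\det(I+K/\lambda)$ with respect to the entries of $K$. This yields $M=(K+\lambda I)^{-1}$. Thus $A$ is symmetric positive definite, and $\mathbb E|B|=\mathbb E\operatorname{tr}\Pi^B=\operatorname{tr}A$. The limit $\beta^*$ satisfies
$$Z^\top(Z\beta^*-\mathbf 1)+\lambda\beta^*=Z^\top\mu,\qquad Z\beta^*=r.$$
Together with (3), these are the KKT conditions of the stated strictly convex problem. ∎

### B.2 Proof of Theorem 2

For $b=N$, we have $A=I$.

For $b=1$, take $W=\operatorname{diag}(K)^{-1}$. Then $WA=WKW/N\succ0$.

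For $b=N-1$, take $W=\operatorname{diag}(K^{-1})$. The vector $\sum_j(K^{-1})_{ij}z_j$ is orthogonal to every $z_l$ with $l\ne i$. If $B$ omits $i$, Lemma 1 therefore gives $\Pi^B_{ij}=-(K^{-1})_{ij}/(K^{-1})_{ii}$ for $j\neq i$. Averaging yields $WA=W-K^{-1}/N$. The positive definite matrix $W^{-1/2}K^{-1}W^{-1/2}$ has trace $N\ge2$, so its eigenvalues are below $N$. Hence $WA\succ0$.

The remaining batch sizes are treated in Appendix C. ∎

### B.3 Proof of Theorem 3

**(a)** If $\mathcal L\to0$, then $u(k)\to0$. The strong law applied to (1) gives $\beta(k)/k\to\eta\bar\beta$, and hence $m(k)/k\to\eta v$. If some $v_i<0$, this contradicts $\mathcal L\to0$.

**(b)** Let $\Gamma=\max_B\|\Pi^B\|_{\infty\to\infty}$ and choose $h$ with $\Gamma e^{-h}\le\frac12\min_iv_i$. Since $\mu=0$, Theorem 1 gives a time $T$ at which all margins of the flow exceed $h+2$.

Stop the iterates when they leave a compact neighbourhood of this segment of the flow. Up to step $\lfloor T/\eta\rfloor$, their accumulated noise is a martingale with second moment $O(\eta)$. By Doob's and Grönwall's inequalities, they converge uniformly to the flow in probability. With probability tending to one, all margins therefore exceed $h+1$ at that step.

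While all margins remain at least $h$, the increment of $m_i$ is at least $\eta[(\Pi^B\mathbf 1)_i-v_i/2]$. The bracketed variables are i.i.d. with positive mean. Their partial sums tend to infinity and have an almost surely finite infimum, whose law does not depend on $\eta$. With probability tending to one, $\eta$ times this infimum exceeds $-1$ for every $i$. On that event, all margins stay above $h$ and tend to infinity. ∎

### B.4 Proof of Theorem 4

Let $\mathcal E$ be the event (4). It is unchanged by deleting finitely many initial steps. By Lemmas 2 and 3 and the strong Markov property, it has probability at least $p>0$ from every state. Thus $\mathbb P(\mathcal E\mid m(0),\dots,m(k))\ge p$ for all $k$. By Lévy's zero–one law, these probabilities converge to the indicator of $\mathcal E$. Hence $\mathbb P(\mathcal E)=1$. ∎

### B.5 Proof of Theorem 5

All estimates below hold simultaneously over their indices, with probability tending to one.

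After a rotation, $z_n=(\xi_n,\zeta_n)$, where $|\xi_n|$ is the absolute value of a standard normal and $\zeta_n\sim\mathcal N(0,I_{D-1})$ is independent of $\xi_n$. The data are almost surely generic, because for $i\notin B$ we have $\Pi^B_{ij}=z_i^\top Z^\top M^Be_j$, and these $z_i$ have densities and are independent of $Z_B$.

**Stability.** The singular values of $Z$ equal those of $X$, and lie within $2\sqrt N$ of $\sqrt D$ by the standard Gaussian bound. Together with Bernstein's inequality, this gives
$$\|K/D-I\|\le C\sqrt{N/D},\qquad |K_{ij}-D\delta_{ij}|\le C\sqrt{D\log N}.\tag{10}$$
Consequently, every batch satisfies
$$\|DK_{BB}^{-1}-I\|\le\delta:=C'\min\Big(\sqrt{N/D},\ b\sqrt{\log N/D}\Big).\tag{11}$$
Averaging the corresponding semidefinite inequalities gives $\|DM/\rho-I\|\le\delta$. Hence $A=\rho(I+E)$ with $\|E\|\to0$, and $A$ is diagonally stable.

**The margins of bagged OLS.** By Lemma 1,
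$$v_i=\rho+(1-\rho)z_i^\top\theta_i,\qquad \theta_i=\mathbb E_B[Z^\top M^B\mathbf 1\mid i\notin B].$$
Averaging (11) over the batches that omit $i$ gives
$$\theta_i=\frac{b}{(N-1)D}\Big(\sum_{l\ne i}z_l+\psi_i\Big),\qquad\|\psi_i\|\le2\delta\sqrt{ND}.$$
The vector $\psi_i$ depends only on the other datapoints. Therefore $|z_i^\top\psi_i|=|x_i^\top\psi_i|\le2\sqrt{\log N}\,\|\psi_i\|$.

A Gaussian sample mean is independent of the centred sample, so we may represent
$$\zeta_n=\tilde\zeta_n+\frac{h-\tilde h}{\sqrt N},\qquad \tilde h=\frac1{\sqrt N}\sum_n\tilde\zeta_n,$$
where $h,\tilde\zeta_1,\dots,\tilde\zeta_N$ are independent standard Gaussian vectors, independent of the $\xi_n$. The variables $g_i=\tilde\zeta_i^\top h/\|h\|$ are independent standard normals. Standard concentration gives
$$\sum_{l\ne i}\zeta_i^\top\zeta_l=\sqrt N\|h\|g_i+\|h\|^2-h^\top\tilde h-\|\zeta_i\|^2=\sqrt{ND}\,\Big(g_i+O\big(\tfrac{\log N}{\sqrt N}\big)\Big),$$
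$$\sum_{l\ne i}\xi_i\xi_l=N\xi_i\,\mathbb E\xi_1+O(\sqrt N\log N).$$

Put $G_i=g_i+\sqrt{N/D}\,\xi_i\,\mathbb E\xi_1$ and $\gamma=\frac{N-1}{N-b}\sqrt{D/N}$. We have shown that
$$v_i=\frac\rho\gamma(\gamma+G_i+\nu_i),\qquad |\nu_i|\le C\Big(\delta\sqrt{\log N}+\frac{\log N}{\sqrt N}\Big).\tag{12}$$

**Parts (a) and (b).** Uniformly in $i$, we have $G_i+\nu_i=g_i+o(\sqrt{\log N})$. Also,
$$\min_ig_i=-(1+o(1))\sqrt{2\log N},\qquad \gamma^2=(1-1/N)^2\,\frac D{D^*}\,2\log N.$$
Thus $v>0$ in case (a), while some $v_i<0$ in case (b). Theorems 1 and 3 give both conclusions.

**Part (c).** It remains to check that every point has $b$ pinned opponents. Write $s^-=\max(-s,0)$ and $Y_i=(\gamma+G_i)^-$.

The number of indices with $g_i\le-\sqrt{(2-\epsilon)\log N}$ is binomial with mean $N^{\epsilon/2-o(1)}$, and each such index has $Y_i\ge1$. Together with (11) and (12), this gives
$$\|Y\|^2\ge N^{\epsilon/3},\qquad \max_iY_i^2\le C\log N,\qquad \Big\|\frac\gamma\rho v^--Y\Big\|\le Cb\log N=o(\|Y\|).\tag{13}$$

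Let $\chi_i$ be the component of $\tilde\zeta_i$ orthogonal to $h$. Given $h$, these are independent standard Gaussian vectors in $h^\perp$, independent of $Y$. Since $D\le2N\log N$, each of
$$\xi_i\xi_j,\qquad g_ig_j,\qquad \tilde\zeta_i^\top(h-\tilde h)/\sqrt N,\qquad \|h-\tilde h\|^2/N$$
is $O(\log N)$. Hence $K_{ij}=\chi_i^\top\chi_j+O(\log N)$. By (10), $K_{ij|T}=K_{ij}+O(b\log N)$ for every set $T$ of $b-1$ other points. As $\|\chi_j\|\ge\sqrt D/2\gg b\log N$, every member of
$$I_j=\{i\ne j:\ \chi_i^\top\chi_j\le-\|\chi_j\|\}$$
is an opponent of $j$.

Given $h$, $Y$ and $\chi_j$, the indices $i\ne j$ belong to $I_j$ independently, each with probability greater than $0.15$. Hoeffding's inequality and (13) give $\|Y_{I_j}\|^2\ge0.1\|Y\|^2$, except with probability $\exp(-cN^{\epsilon/3}/\log N)$. By a union bound, this holds for all $j$.

Suppose that $|I_j\cap S|<b$, and let $J=I_j\setminus S$. By (13), $\|Y_J\|^2\ge0.09\|Y\|^2$, and therefore
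$$\|v_J^-\|\ge\tfrac14\|v^-\|>0.\tag{14}$$

On the other hand, (3) gives $\mu^\top A\mu=-v^\top\mu\le\|v^-\|\|\mu\|$, so $\rho\|\mu\|\le2\|v^-\|$. For $i\in J$ we have $\mu_i=0$, and hence $0\le r_i=v_i+\rho(E\mu)_i$. It follows that
$$\|v^-_J\|\le\rho\|E\|\|\mu\|\le2\|E\|\|v^-\|,$$
which contradicts (14) because $\|E\|\to0$. Every point thus has at least $b$ pinned opponents, and Theorem 4 applies. ∎

## C Counterexample for intermediate batch sizes

Let $2\le b\le N-2$, and let $e_n$ be the standard basis vectors. For small $\alpha>0$, take
$$z_1=e_1,\qquad z_2=e_2,\qquad z_3=-e_1+\alpha(e_3-e_2),\qquad z_4=-e_2+\alpha(e_4-e_1),$$
and $z_n=e_n$ for $n\ge5$. These vectors are independent, and the smallest singular value of $Z$ is at least $c\alpha$.

By Lemma 1, row 2 of $\Pi^B$ depends only on $B_0=B\cap\{1,2,3,4\}$ and vanishes outside $B_0$. As $\alpha\to0$, there are four cases.

- If $2\in B_0$, the row is $e_2^\top$.
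- If $B_0=\{1,3\}$, the projection of $z_2$ is $-(z_1+z_3)/(2\alpha)$.
- If $B_0=\{1,3,4\}$, write $z_2=-z_4-\alpha z_1+\alpha e_4$. The singular value bound shows that the coefficients are $O(1)$.
- Otherwise, the vectors in $B_0$ converge to an orthonormal family, so the coefficients are $O(1)$.

Row 1 is symmetric under $1\leftrightarrow2$, $3\leftrightarrow4$. The second case has probability $\pi=\binom{N-4}{b-2}/\binom Nb>0$. Hence, for small $\alpha$,
$$A_{1l}+A_{2l}=-\frac{\pi}{2\alpha}+O(1)\le-1\qquad\text{for }l\le4,$$
and this sum is zero for $l\ge5$. Along (2),
$$\frac d{dt}(m_1+m_2)\le-(u_1+u_2)\le-2e^{-(m_1+m_2)/2}.$$
The positive quantity $e^{(m_1+m_2)/2}$ thus decreases at rate at least $1$, so the solution has a finite lifetime from every initialization. A bounded loss would give a bounded velocity in (2) and allow the solution to be continued. The loss is therefore unbounded within that lifetime. ∎
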